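\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}

\title{A limit of $N^{1/3}$ random patterns for rapid switching in attractor networks with dynamic synapses, attained under periodic drive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many memories a network of $N$ noisy binary neurons can store and still move rapidly to one that has not been cued. The weights are Hebbian, the $P\le N$ patterns are independent and unbiased, and the temperature is at least $N^{-o(1)}$. We prove that (\textit{i}) above $P=N^{1/3}$ no uncued memory is approached for $(P^3/N)^{1/8}N^{-o(1)}$ steps. This holds for every rule of presynaptic depression and facilitation with bounded efficacy, and for every threshold feedback computed from the spikes. We also prove that (\textit{ii}) the exponent $1/3$ is optimal. Suppose that $P\le N^{1/3-\delta}$, that the temperature tends slowly to zero, and that depression outweighs facilitation for at least one spike train. Then Tsodyks--Markram synapses, driven by a periodic input that is independent of the patterns, recall a memory without error in $O(\log^2N)$ steps and visit all memories in $O(P\log^5N)$ steps.
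\end{abstract}

\section{Introduction and model}

An attractor network recalls a stored pattern when it is given a cue (Hopfield, 1982). Synapses that depress and facilitate (Tsodyks et al., 1998) can make the recalled state unstable, and simulations then show the activity jumping between memories (Pantic et al., 2002). Torres et al.\ (2007) worked out how the competition between the two mechanisms shapes this regime, which they describe as rapid switching among all the stored patterns. Their analysis concerns one pattern and its antipattern, and leaves a positive load $P/N$ aside. Later work treats the storage capacity (Mejias and Torres, 2009), tours through a few correlated patterns (Otsubo et al., 2010), and transitions guided by pattern overlaps in Potts networks (Basu et al., 2026). To arrive at an independent memory, however, the network has to find it in the weights without a cue. Camilli and M\'ezard (2022) met this problem in matrix factorization. They observed that annealing takes exponential time, and suggested that dynamics without detailed balance might do better. Networks with dynamic synapses are of this kind.

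In this paper we determine, on the scale of powers of $N$, for how many independent unbiased patterns such a search can be rapid, meaning that it takes $N^{o(1)}$ steps. Theorem~\ref{T1} shows that above $N^{1/3}$ patterns it cannot be rapid at any fixed positive temperature, whatever the synaptic parameters. Thus switching among all memories does not carry over from small $P$ to a loaded network. Theorem~\ref{T2} attains the exponent $1/3$ with the synapses of Torres et al., provided that some spike lowers some later response. It uses a designed, neuron--specific periodic input and a slowly vanishing temperature. The reason for the exponent is as follows. When the activity is spread over all patterns, each overlap is of order $P^{-1/2}$ at most. The linear response treats all overlaps alike. The first term that singles one out is cubic, of order $P^{-3/2}$, and it competes with crosstalk of order $N^{-1/2}$.

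The cubic mechanism is that of the FastICA algorithm (Hyv\"arinen and Oja, 1997), and our construction imitates it. The closest lower bounds that we know concern a particular algorithm, such as FastICA (Ricci et al., 2025) or tensor power iteration (Wu and Zhou, 2022), or else low--degree polynomials (Auddy and Yuan, 2023), a bounded number of first--order steps (Celentano et al., 2020), or logarithmically many queries to a spiked Gaussian matrix (Simchowitz et al., 2018). Theorem~\ref{T1} covers arbitrary adaptive rules, binary patterns and polynomially many steps. Its proof orthogonalizes successive states, as in Bolthausen (2014). It replaces Gaussian conditioning by a discrete integration by parts in the spirit of Chatterjee (2007), applied to the law of the patterns given the spikes.

Consider $N$ neurons $s_i\in\{0,1\}$, updated in parallel and independently with
\begin{equation}
\Prob\{s_i(t+1)=1\}=\tfrac12\{1+\tanh[2\beta h_i(t)]\},\qquad
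h_i(t)=\sum_j\omega_{ij}v_j(t)-\theta_i(t).\label{dyn}
\end{equation}
Here $\beta=1/T$, and $v_j$ is the amount of transmitter released by neuron $j$. The patterns $\xi^\mu\in\{0,1\}^N$ are independent and uniform. With $\epsilon_i^\mu=2\xi_i^\mu-1$, the covariance rule and the overlaps are
\[
\omega_{ij}=\frac1N\sum_{\mu=1}^P\epsilon_i^\mu\epsilon_j^\mu,\qquad
m^\mu(t)=\frac2N\,\epsilon^\mu\cdot s(t),\qquad
M^\mu(t)=\frac1N\,\epsilon^\mu\cdot v(t).
\]
We write $\epsilon^\mu\in\mathbb R^N$ for a column of the array $\epsilon$, and $\epsilon_i\in\mathbb R^P$ for a row. External inputs are included in $\theta_i$. The values $\theta_i=+\infty$ and $-\infty$ silence a neuron and force it to fire. The synapses of Torres et al.\ (2007) are
\begin{equation}
\begin{gathered}
v_j=[U+(1-U)u_j]\,x_js_j,\\
x_j(t+1)=x_j+\frac{1-x_j}{\tau_{\rm rec}}-v_j,\qquad
u_j(t+1)=u_j-\frac{u_j}{\tau_{\rm fac}}+U(1-u_j)s_j,
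\end{gathered}\label{TM}
\end{equation}
with right--hand sides at time $t$, $0<U\le1$ and $\tau_{\rm rec},\tau_{\rm fac}\ge1$.

We call a dynamics \textit{admissible} if $s(0)$ is independent of the patterns, and $v(t)\in[-1,1]^N$ and $\theta(t)$ are functions of $t$, of $s(0),\dots,s(t)$, and of randomness independent of the patterns. This includes (\ref{TM}) with any parameters, even different ones for each neuron. It also includes adaptation, feedback inhibition, and a controller that records every spike.

For a binary word $\mathsf c$, let $V(\mathsf c)$ be the release at the last step when a synapse starts at rest, $(x,u)=(1,0)$, and receives the train $\mathsf c$. The synapse is \textit{monotone} if $V$ is nondecreasing in every letter; static synapses are an example. Otherwise there are words $\mathsf a$ and $\mathsf b$, the latter nonempty, with
\begin{equation}
V(\mathsf a1\mathsf b)<V(\mathsf a0\mathsf b).\label{dep}
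\end{equation}
This is the sense in which depression has to win the competition once.

Condition (\ref{dep}) is mild. A spike multiplies the response $k$ steps later by
\[
[1+(1-U)(1-\tau_{\rm fac}^{-1})^{k-1}]\,[1-U(1-\tau_{\rm rec}^{-1})^{k-1}],
\]
so (\ref{dep}) holds if $\tau_{\rm rec}>\tau_{\rm fac}$ or $U=1$. It also holds if $\tau_{\rm fac}>(1+U)^2/4U$. Indeed, let $F$ be the steady value of $U+(1-U)u$ in a long train. Omitting one spike multiplies the next response by $(1+F)[1-(F-U)/(F\tau_{\rm fac})]$, which exceeds one because $(1+F)(F-U)/F^2\le(1+U)^2/4U$. For the value $U=0.1$ used by Torres et al., this covers every $\tau_{\rm fac}>3.025$.

Throughout, $N$ is large and $|\cdot|$ is the Euclidean norm. An event holds \textit{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$.

\section{Mean--field relations at finite size}

We first show that, for any admissible dynamics, each new overlap vector is a linear combination of the earlier ones and of a crosstalk vector that is spread over all patterns. Fix $\delta>0$ and assume that
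\begin{equation}
\beta\le N^{o(1)},\qquad P\le N,\qquad 1\le n\le N^{-\delta}(P^3/N)^{1/8}.\label{range}
\end{equation}
Put
\[
a=N^\delta\sqrt{n/P},\qquad A=\sqrt n\,a,\qquad \upsilon=\sqrt{n/N},\qquad \kappa=N^{-\delta}/n.
\]
Then $n\le N^{-\delta}P^{1/4}$, and
\begin{equation}
\max(P^{-1/2},\upsilon)\le a\le A\le\kappa,\qquad
\sqrt N\upsilon^2=n/\sqrt N\le A,\qquad \sqrt NA^3\le\kappa.\label{scales}
\end{equation}
As is usual in random matrix theory, $X\prec Y$ or $X=O_\prec(Y)$ means that $|X|\le N^cY$ w.o.p.\ for every $c>0$, uniformly in all indices and in the dynamics. The variables to which we apply this are bounded by powers of $N$. Such bounds may therefore be used inside expectations, at the cost of a factor $N^{o(1)}$ and a negligible additive error.

We condition on $s(0)$ and on the auxiliary randomness. We may take the thresholds finite, since infinite ones follow by a limit. Choose a $C^2$ function $\psi$ with $\psi(y)=y$ for $|y|\le a$, and with $|\psi|\le2a$, $|\psi'|\le1$ and $|\psi''|\le2/a$. The \textit{clipped network} replaces $2\beta h_i(t)$ in (\ref{dyn}) by
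\[
H_{ti}=\epsilon_i\cdot w_t-2\beta\theta_i(t),\qquad w_t^\mu=2\beta\,\psi(M^\mu(t)).
\]
It agrees with the true network until some $|M^\mu|$ exceeds $a$. Lemmas \ref{L1} and \ref{L2} concern the clipped network. Let
\[
\sigma_i=2s_i-1,\qquad \eta_{ti}=\sigma_i(t+1)-\tanh H_{ti},\qquad \gamma_{ti}=\sech^2H_{ti}.
\]
Given the patterns, the $\eta_{ti}$ are bounded martingale differences. Azuma's inequality gives, for $k\le n$ and $t\ne t'$,
\begin{equation}
\eta_t\cdot\epsilon^\mu\prec\sqrt N,\qquad
\eta_t\cdot\eta_{t'}\prec\sqrt N,\qquad
\sum_{t<k}\eta_{ti}w_t^\mu\prec A.\label{azuma}
\end{equation}

Apply the Gram--Schmidt procedure to $v(0),v(1),\dots$, choosing a new direction by a fixed rule whenever there is a linear dependence. This gives orthonormal vectors $q_0,\dots,q_{n-1}$, where $q_k$ is a function of $s(0),\dots,s(k)$ and $v(k)\in\mathrm{span}(q_0,\dots,q_k)$. The \textit{crosstalk vectors} $\zeta_k\in\mathbb R^P$ are
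\begin{equation}
\zeta_k^\mu=q_k\cdot\epsilon^\mu-\sum_{t<k}(q_k\cdot\eta_t)\,w_t^\mu.\label{zeta}
\end{equation}
Note that the coefficients $q_k\cdot\eta_t$ do not depend on $\mu$.

Fix $k<n$. For a function $G$ of $\epsilon$ and of the record $s(0),\dots,s(k)$, let
\[
\partial_{i\mu}G=\tfrac12\big(G|_{\epsilon_i^\mu=1}-G|_{\epsilon_i^\mu=-1}\big),
\]
with the record held fixed. Thus $v$, $\theta$ and $q$ are constants for $\partial_{i\mu}$, while $w$, $H$ and $\eta$ are not.

\begin{lemma}\label{L1}
There are random variables $\mathcal R^\mu\prec\kappa$ and $\lambda_{i\mu}=1+O_\prec(A^2)$ such that, for every such $G$,
\begin{equation}
\E[\zeta_k^\mu G]=\E[\mathcal R^\mu G]+\E[D^\mu G],\qquad
D^\mu G\equiv\sum_iq_{ki}\lambda_{i\mu}\partial_{i\mu}G.\label{ibp}
\end{equation}
\end{lemma}

\begin{proof}
Given the record, the law of $\epsilon$ is proportional to $\exp\ell$, where
\[
\ell=\sum_{t<k}\sum_j[\sigma_j(t+1)H_{tj}-\log\cosh H_{tj}].
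\]
Given also all the other entries, $\epsilon_i^\mu$ has mean $\tanh b$, with $b=\partial_{i\mu}\ell$. Hence, for any weight $\varrho$ that does not depend on $\epsilon_i^\mu$,
\begin{equation}
\E[\varrho\,(\epsilon_i^\mu-\tanh b)\,G]=\E[\varrho\,\sech^2(b)\,\partial_{i\mu}G].\label{stein}
\end{equation}

Let $\Delta$ denote the change caused by flipping $\epsilon_i^\mu$, so that $\partial_{i\mu}=-\frac12\epsilon_i^\mu\Delta$. Put $c_t=2\beta\psi'(M^\mu(t))$. Since $a\ge N^{-1/2}$,
\begin{equation}
\begin{aligned}
\Delta w_t^\mu&=-2\epsilon_i^\mu c_tv_i(t)/N+O_\prec(N^{-3/2}),\\
\Delta H_{tj}&=\epsilon_j^\mu\Delta w_t^\mu-2\delta_{ij}\epsilon_i^\mu(w_t^\mu+\Delta w_t^\mu).
\end{aligned}\label{flip}
\end{equation}
Taylor's formula gives $\Delta\ell=\sum_{t,j}[\eta_{tj}\Delta H_{tj}-\frac12\gamma_{tj}(\Delta H_{tj})^2+O(|\Delta H_{tj}|^3)]$. Using (\ref{azuma}), we obtain
\[
b=\sum_{t<k}\eta_{ti}w_t^\mu+z_i+\epsilon_i^\mu d+O_\prec(A^3+n/N),
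\]
where
\[
z=\frac1N\sum_{t<k}c_t(\eta_t\cdot\epsilon^\mu)\,v(t),\qquad
d=\sum_{t<k}\gamma_{ti}(w_t^\mu)^2.
\]
Here $q_k\cdot z=0$, $z_i\prec n/\sqrt N\le A$ and $d\prec A^2$. In particular $b\prec A$ and $\tanh b=b+O_\prec(A^3)$.

Take $\varrho=1+d|_{\epsilon_i^\mu=1}$. By (\ref{flip}), $\varrho=1+d+O_\prec(A^3+n/N)$. This weight cancels the quadratic term:
\[
\varrho\,(\epsilon_i^\mu-\tanh b)=\epsilon_i^\mu-\sum_{t<k}\eta_{ti}w_t^\mu-z_i+O_\prec(A^3+n/N).
\]
Multiply by $q_{ki}$ and sum over $i$. Since $\sum_i|q_{ki}|\le\sqrt N$, the right--hand side becomes $\zeta_k^\mu+O_\prec(\kappa)$ by (\ref{scales}). Now use (\ref{stein}) and set $\lambda_{i\mu}=\varrho\sech^2b$.
\end{proof}

\begin{lemma}\label{L2}
For $r\le k<n$ and all $\mu$,
\[
\zeta_k^\mu\prec1,\qquad \Gamma\equiv P^{-1}\zeta_k\cdot\zeta_r-\delta_{kr}\prec\kappa.
\]
\end{lemma}

\begin{proof}
\textit{Effect of a flip.} Put $K_t=q_r\cdot\eta_t$. By (\ref{azuma}), the Gram matrix of the $\eta_t$ has norm $O_\prec(N+n\sqrt N)$. Hence $\sum_tK_t^2\prec N$ and $\sum_t|K_t|\prec\sqrt{nN}$. Put also $S_t=\sum_jq_{rj}\gamma_{tj}\epsilon_j^\mu$, so that $|S_t|\le\sqrt N$. From (\ref{flip}),
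\[
\partial_{i\mu}K_t=-S_tc_tv_i(t)/N+O_\prec(a|q_{ri}|+1/N).
\]
The product rule is $\partial(FG)=F\partial G+G\partial F-2\epsilon_i^\mu\,\partial F\,\partial G$. It gives
\[
\partial_{i\mu}\zeta_r^\nu=\delta_{\mu\nu}q_{ri}+y_i+O_\prec\big(A^2|q_{ri}|+(\delta_{\mu\nu}+a)\,n/N\big),
\]
where
\[
y=\frac1N\sum_{t<r}c_t(S_tw_t^\nu-\delta_{\mu\nu}K_t)\,v(t),\qquad
q_k\cdot y=0,\qquad y_i\prec\upsilon(\delta_{\mu\nu}+A).
\]
Write $p_i=|q_{ki}|+|q_{ri}|$. By (\ref{scales}) and $n\kappa\le1$,
\begin{gather}
D^\mu\zeta_r^\nu=\delta_{\mu\nu}\big(\delta_{kr}+O_\prec(\kappa)\big)+O_\prec(\kappa^2),\label{D}\\
\partial_{i\mu}\zeta_r^\mu\prec X_i\equiv p_i+\upsilon,\qquad
\partial_{i\mu}\zeta_r^\nu\prec X_i'\equiv\kappa^2p_i+\kappa\upsilon\quad(\nu\ne\mu).\label{X}
\end{gather}
The same bounds hold with $r$ replaced by $k$. Moreover $X_i\prec1$, $X_i'\prec\kappa^2$, and
\begin{equation}
\sum_i|q_{ki}|X_i^2\prec1,\qquad
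\sum_i|q_{ki}|X_iX_i'\prec\kappa^2,\qquad
\sum_i|q_{ki}|X_i'^2\prec\kappa^3.\label{sums}
\end{equation}
For a fixed odd integer $m\ge3$ we shall also use
\begin{equation}
\partial(G^m)=mG^{m-1}\partial G+O\big((\partial G)^2(|G|+|\partial G|)^{m-2}\big).\label{power}
\end{equation}

\textit{Entries.} Take $G=(\zeta_k^\mu)^m$ in (\ref{ibp}). By (\ref{D})--(\ref{power}),
\[
\E|\zeta_k^\mu|^{m+1}\le N^{o(1)}\big(1+\E|\zeta_k^\mu|^m\big).
\]
By H\"older's inequality every fixed moment is at most $N^{o(1)}$. Markov's inequality then gives $\zeta_k^\mu\prec1$.

\textit{Inner products.} We now know that all entries of $\zeta_k$ and $\zeta_r$ are $O_\prec(1)$. The product rule, (\ref{D})--(\ref{sums}) and $1/P\le\kappa^2$ give $\partial_{i\mu}\Gamma\prec X_i'$ and $D^\mu\Gamma\prec\kappa^2$. Therefore, by (\ref{sums}) and (\ref{power}),
\[
D^\mu(\zeta_r^\mu\Gamma^m)=\delta_{kr}\Gamma^m+
O_\prec\big(\kappa|\Gamma|^m+\kappa^2(|\Gamma|+\kappa)^{m-1}+\kappa^3(|\Gamma|+\kappa)^{m-2}\big).
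\]
Take $G=\zeta_r^\mu\Gamma^m$ in (\ref{ibp}) and average over $\mu$. The terms $\delta_{kr}\E\Gamma^m$ cancel, leaving
\[
\E|\Gamma|^{m+1}\le N^{o(1)}\kappa\,\E(|\Gamma|+\kappa)^m.
\]
As before, this implies $\Gamma\prec\kappa$.
\end{proof}

We turn to the opposite regime, where a depressing synapse can be made to follow prescribed mean--field maps. Fix synapses (\ref{TM}) that satisfy (\ref{dep}), and assume that
\begin{equation}
2\le P\le N^{1/3-\delta},\qquad \exp[(\log N)^{2/3}]\le\beta\le N^{o(1)}.\label{range2}
\end{equation}
There is no clipping here. Put $L=\log N$, $\Lambda=L^2$ and $B=2\beta/\Lambda$, and use the units $w(t)=BM(t)$ and $\vartheta=B\theta$. Neuron $j$ then fires with probability
\[
p_j(\epsilon_j\cdot w),\qquad p_j(h)=\tfrac12[1+\tanh\Lambda(h-\vartheta_j)].
\]
The letter $Q$ stands for any factor $\exp O(\sqrt L)$. For a function $g$, let
\[
T_g(w)=\E[\varepsilon\,g(\varepsilon\cdot w)],\qquad \varepsilon\text{ uniform on }\{\pm1\}^P.
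\]
A \textit{schedule} is a deterministic choice of all thresholds, made without knowledge of the patterns.

\begin{lemma}\label{L3}
Fix $\Omega>0$. Let $g_1,g_2,\dots$ be a list of $O(L^2)$ functions, taken from a fixed finite set of odd functions with $g'\in\mathcal S\equiv\mathrm{span}\{1,h^2,\cosh\Omega h\}$. Suppose that a given set of $\lceil N/2\rceil$ neurons started at rest and has been silenced up to time $t_0$. Then there are a number $\mathsf e=Q\sqrt{B/N}\ge N^{-1/2}$ and a schedule with the following property. The vectors $w^{(l)}=w(t_0+|\mathsf a|+l(|\mathsf b|+1))$ satisfy w.o.p., for all $\mu$,
\begin{equation}
|w^{(0)}_\mu-w_\mu(t_0)|\le\mathsf e,\qquad
|w^{(l)}_\mu-T_{g_l}(w^{(l-1)})_\mu|\le\mathsf e\,\big(1+\sqrt P\,|w^{(l-1)}_\mu|\big),\label{err}
\end{equation}
for as long as $w(t_0),w^{(0)},\dots,w^{(l-1)}$ have norm at most $2$.
\end{lemma}

\begin{proof}
We use disjoint groups of neurons from the given set, each group once. All neurons are silenced when not in use.

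\textit{Groups.} Let $\pi\ge0$ be a density on $[-R,R]$ with mass $|\pi|\le Q$. A group of density $\pi$ has $n_\pi=\lceil N|\pi|/B\rceil$ neurons. For one step it is \textit{free}, with thresholds at the quantiles of $\pi/|\pi|$. Its \textit{output} is $(B/N)\sum_j\epsilon_js_j$, where the $s_j$ are the resulting spikes. Since $p_j$ is monotone in $\vartheta_j$, the sum over quantiles differs from the corresponding integral by $O(1)$. For a fixed input $w$, the mean output is therefore $T_{\tilde G}(w)+O(B/N)$ in each coordinate, where
\[
\tilde G'=k_\Lambda*(\pi1_{[-R,R]}),\qquad k_\Lambda(h)=\tfrac\Lambda2\sech^2\Lambda h.
\]
Convolution with $k_\Lambda$ preserves $\mathcal S$ and tends to the identity on it.

We need two kinds of group. For a \textit{relay}, $\pi$ is constant, the input has norm at most some $Q_1=Q\ge2$, and $R=10\sqrt L\,Q_1$. For a \textit{probe}, $\pi\in\mathcal S$ has coefficients at most $Q$, the input has norm at most $2$, and $R=10\sqrt L$. In both cases $|\varepsilon\cdot w|\le R-1$ except with probability $N^{-10}$, and on that interval the cutoff changes $\tilde G'$ by at most $Q\exp(-\Lambda)$. By the Cauchy--Schwarz inequality, we may drop the cutoff with an error $O(N^{-4})$ in the mean output.

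The rows of a relay are independent of its input, because the relay has never fired. By Hoeffding's inequality, its output is w.o.p.\ within $(B/N)L\sqrt{n_\pi}\le Q\sqrt{B/N}$ of the mean in each coordinate. A rested synapse releases $U$. So, up to this error, a relay of density $c/U$ adds $c\,w(t)$ to $w(t+1)$. We call $c$ its gain. We begin with $|\mathsf a|$ relays of gain one, which gives the first bound in (\ref{err}).

\textit{One map.} Let $w=w(t)$ be the input, and let $k=|\mathsf b|\ge1$. Choose $\pi_g\in\mathcal S$ with $k_\Lambda*\pi_g=g'$, and put
\[
C_N=1+\max_{|h|\le10\sqrt L}|\pi_g(h)|\le Q,\qquad y=C_Nw-T_g(w).
\]
Take a probe of density $(C_N-\pi_g)/\chi$, with a constant $\chi>0$ chosen below. Its mean output is $y/\chi$. We force it to follow the word $\mathsf a$, leave it free to produce $s_j(t+1)$, and then force it to follow $\mathsf b$. For $0\le i\le k$, the release of one of its neurons at time $t+1+i$ is a constant plus $c_is_j(t+1)$. The $c_i$ depend only on the synapse, and $c_k<0$ by (\ref{dep}).

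Alongside the probe, relays read $w(t),\dots,w(t+k)$ with gains $C_N/\lambda,1,\dots,1,\lambda$. Fix $\lambda\in(0,1]$ so small that
\[
\chi\equiv-c_k-\lambda(c_0+\dots+c_{k-1})>0.
\]
Apart from errors, all intermediate vectors have norm $O(C_N)$, and
\[
w(t+k+1)=C_Nw+\frac{\lambda(c_0+\dots+c_{k-1})+c_k}{\chi}\,y=C_Nw-y=T_g(w).
\]
Errors made after time $t$ pass only through gains at most one.

\textit{Errors of the probes.} The forced releases and the constant terms contribute bounded multiples of $(B/N)S^\mu$, where $S^\mu=\sum_j\epsilon_j^\mu$ is a column sum over a probe. Only $O(1)$ probes are active at a time, and $|S^\mu|\le L\sqrt{n_\pi}$ w.o.p. These contributions are thus at most $Q\sqrt{B/N}$.

The input of a probe depends on its rows, because of the word $\mathsf a$, but only through the sums $S^\mu$. Condition on these sums and on $w$. The columns of the probe are then independent uniform arrangements. Hoeffding's inequality controls the spike noise given the rows, so it remains to study $\sum_j\epsilon_j^\nu p_j(\epsilon_j\cdot w)$. A transposition in column $\mu$ changes this sum by $O(\Lambda|w_\mu|+\delta_{\mu\nu})$. Exposing the columns entry by entry, Azuma's inequality bounds its fluctuation by $O(\Lambda L\sqrt{n_\pi})$ w.o.p.

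Finally we estimate the bias. A single row has independent entries with means $S^\mu/n_\pi$. The expectation of $\epsilon_j^\nu p_j(\epsilon_j\cdot w)$ is multilinear in these means. Its derivative in the $\nu$th mean is at most one. Its derivative in the $\mu$th mean, for $\mu\ne\nu$, is $O(\Lambda^2|w_\mu|(|w_\nu|+L/\sqrt{n_\pi}))$, as one sees by averaging over $\epsilon_j^\nu$ first. Since $\sum_\mu|w_\mu|\le2\sqrt P$ and $n_\pi\ge N^{1-o(1)}$, the conditioning shifts this expectation by at most $Qn_\pi^{-1/2}(1+\sqrt P|w_\nu|)$. Multiplying by $Bn_\pi/N$ gives (\ref{err}).

The whole schedule uses $O(L^2)\,QN/B=o(N)$ neurons.
\end{proof}

\section{Main results}

We start with the limit on switching.

\begin{theorem}\label{T1}
Fix $\delta>0$. Let $\beta\le N^{o(1)}$, $P\le N$ and $1\le n\le N^{-\delta}(P^3/N)^{1/8}$. Then, uniformly over admissible dynamics, w.o.p.
\[
\max_{t<n}\ \max_{\mu\le P}|m^\mu(t)|\le N^\delta\sqrt{n/P}\le P^{-1/4}.
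\]
The same holds for these $P$ patterns if the network stores further patterns, independent of them, on which the initial state and the inputs may depend arbitrarily.
\end{theorem}

\begin{proof}
Consider the clipped network. By Lemma~\ref{L2} and $n\kappa=N^{-\delta}$, w.o.p.\ all $|\zeta_k^\mu|\le N^{\delta/2}$, and
\[
\Big|\sum_{k<n}c_k\zeta_k\Big|^2\ge\frac P2\,|c|^2\qquad\text{for all }c\in\mathbb R^n.
\]
Also, the operator norm of $\epsilon$ is at most $C\sqrt N$ w.o.p.\ (Vershynin, 2018, Theorem 4.4.5), so that $|M(t)|\le C$ for all $t$.

On these events, suppose that no clipping has occurred before time $k$. For $t<k$, the vector $w_t=2\beta M(t)$ then lies in $\mathrm{span}(\epsilon^{\mathsf T}q_0,\dots,\epsilon^{\mathsf T}q_t)$. The triangular relation (\ref{zeta}) shows that $\zeta_0,\dots,\zeta_k$ span the same space as $\epsilon^{\mathsf T}q_0,\dots,\epsilon^{\mathsf T}q_k$. Hence $M(k)=\sum_{r\le k}c_r\zeta_r$ with $|c|\le C\sqrt{2/P}$, and
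\[
|M^\mu(k)|\le CN^{\delta/2}\sqrt{2n/P}\le a/2.
\]
By induction, no clipping occurs before time $n$. So the bound holds for the true network.

To pass from $M$ to $m$, fix $k$ and replace $v(k)$ by $s(k)$. The modified dynamics is admissible, has the same $s(k)$, and has $2M^\mu(k)=m^\mu(k)$. A union bound over $k$ proves the first statement. For the second, condition on the further patterns. Their contribution to the fields is a function of the spike record, so it can be included in $\theta(t)$.
\end{proof}

In particular, take the model of Torres et al.\ (2007) with any synaptic parameters, any fixed $T>0$, and $P=\alpha N$ with $0<\alpha\le1$. Start it in a memory, and stimulate it along that memory at will. For $N^{1/4-o(1)}$ steps, its overlap with every other memory tends to zero. Rapid switching between a pattern and its antipattern is not excluded, but rapid switching to a new pattern is.

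Below $N^{1/3}$ patterns, the same synapses can find all the memories.

\begin{theorem}\label{T2}
Fix $\delta>0$ and synapses (\ref{TM}) that satisfy (\ref{dep}). Let $2\le P\le N^{1/3-\delta}$ and $\exp[(\log N)^{2/3}]\le\beta\le N^{o(1)}$. There is a periodic schedule, with period $O(\log^2N)$ and one readout time per period, such that the network started silent and at rest behaves as follows.
\begin{enumerate}
\item[(a)] At any given readout, with probability $1-o(1)$, the state is exactly $\xi^\mu$ or $1-\xi^\mu$ for some $\mu$.
\item[(b)] With probability $1-o(1)$, every pattern $\xi^1,\dots,\xi^P$ occurs exactly at one or more of the first $\lceil P\log^3N\rceil$ readouts.
\end{enumerate}
\end{theorem}

This dynamics is admissible, and its temperature is allowed in Theorem~\ref{T1}. Hence the exponent $1/3$ cannot be improved in either theorem.

The schedule alternates two maps. The first regulates the norm of $w$. The second cancels the linear response and leaves the cubic one. They are the maps $T_g$ for $g=\frac32h-\frac16h^3$ and for $g=h-\Omega^{-1}\exp(-\Omega^2/2)\sinh\Omega h$, namely
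\[
\mathcal N(w)_\mu=w_\mu\Big(\frac{3-r}2+\frac{w_\mu^2}3\Big),\qquad
\mathcal K(w)_\mu=w_\mu\Big(1-J\,\frac{\tanh\Omega w_\mu}{\Omega w_\mu}\Big).
\]
Here
\[
r=|w|^2,\quad J=\exp[\Omega^2(\Phi-1)/2],\quad
\Phi=\sum_\nu\phi(w_\nu),\quad \phi(y)=2\Omega^{-2}\log\cosh\Omega y.
\]
We call the factors in parentheses the \textit{multipliers}. We fix $\Omega\ge11$ so large that
\begin{equation}
\phi(y+3y^3)\le y^2\qquad(0\le y\le1).\label{Om}
\end{equation}
This is possible because $x^2/(2\log\cosh x)\ge1+c\min(x^2,x)$ for $x>0$, with an absolute constant $c>0$. The left side of (\ref{Om}) is therefore at most $y^2(1+15y^2)/(1+c\Omega y^2)$.

A \textit{block} consists of $\lceil6L\rceil$ applications of $\mathcal N$. A \textit{round} is one application of $\mathcal K$ followed by a block. Put $\bar{\mathsf e}=\sqrt P\,\mathsf e$. By (\ref{range2}),
\begin{equation}
P\bar{\mathsf e}=P^{3/2}\mathsf e\le N^{-\delta}.\label{small}
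\end{equation}

\begin{lemma}\label{L4}
Suppose that $|w|\le\frac12$, $|w_1|\ge L^{20}\mathsf e$, and
\[
\rho\equiv\max_{\nu\ne1}|w_\nu|/|w_1|\le1-L^{-4}.
\]
Apply one block and then $\lceil C_0L\rceil$ rounds, where $C_0$ is a large constant, with arbitrary errors of the size allowed in (\ref{err}). Then the norm never exceeds $2$. At the end, $w_1$ has its initial sign, $w_1^2\ge1/11$, and $\sum_{\nu\ne1}|w_\nu|=o(1)$.
\end{lemma}

\begin{proof}
Put $Y=\max_\mu w_\mu^2$ and $Z=r-\frac23Y$. Then $r\le3Z$, and $Z$ is nondecreasing in each $|w_\mu|$. Each error has norm at most $3\bar{\mathsf e}$ as long as $|w|\le2$.

\textit{Upper bounds.} Suppose that $Z\le1+O(\bar{\mathsf e})$, so that $\alpha\equiv(3-r)/2\ge-O(\bar{\mathsf e})$. Under $\mathcal N$, the largest coordinate has multiplier $(3-Z)/2\ge1-O(\bar{\mathsf e})$, and no multiplier has larger modulus. Hence $\mathcal N$ does not increase $\rho$, and
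\[
Z(\mathcal Nw)\le Z(3-Z)^2/4\le1.
\]
We also have $\Phi(\mathcal Nw)\le1$. To see this, note that $\alpha^2r\le1$. If $r<2$, then $\alpha>\frac12$, and (\ref{Om}) with $y=\alpha|w_\mu|$ gives $\Phi(\mathcal Nw)\le\alpha^2r$. If $r\ge2$, then $\alpha^2r\le\frac12$. Since $\phi(y)\le y^2$ and $|\phi'|\le2/\Omega$, we get $\Phi(\mathcal Nw)\le\frac12+16/(3\Omega)\le1$.

With errors included, $Z$ and $\Phi$ are at most $1+O(\bar{\mathsf e})$ after every application of $\mathcal N$. The multipliers of $\mathcal K$ then lie in $[-O(\bar{\mathsf e}),1]$, so $\mathcal K$ does not increase $Z$. By induction these bounds persist, and $|w|\le2$ throughout.

\textit{A block.} Suppose that a block starts with $\sqrt Y\ge L^{20}\mathsf e$. We claim that at its end
\begin{equation}
r\ge1/10,\qquad 1-r\le10\,Y.\label{block}
\end{equation}
Between any two times in the block, $Y$ loses at most a fraction $o(1)$ of its value. While $Z\le\frac12$, the quantity $\sqrt Y$ grows by a factor at least $6/5$ per step. So $r>\frac12$ within $3L$ steps.

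Let $Y_*$ be the final value of $Y$. If $Y_*\ge1/10$, then (\ref{block}) is immediate. Otherwise $r\le1+Y_*+O(\bar{\mathsf e})$ throughout the block, and the next value $r'$ of $r$ satisfies
\[
1-r'\le1-\alpha^2r+O(\bar{\mathsf e})=\tfrac14(1-r)^2(4-r)+O(\bar{\mathsf e}).
\]
Once $r>\frac12$, it stays so, and $1-r'\le\frac12|1-r|+O(\bar{\mathsf e})$. At the end, $1-r\le Y_*+O(\bar{\mathsf e})+N^{-2}$. Since $Y_*\ge1/(2P)$, (\ref{small}) gives (\ref{block}).

\textit{A round.} Let $Y$ and $\rho$ denote the values before $\mathcal K$. By (\ref{block}), $Y\ge1/(10P)$, so $\bar{\mathsf e}=o(Y)$. Since $\phi(y)\ge y^2-\Omega^2y^4/6$, we have $-O(\bar{\mathsf e})\le1-\Phi\le CY$. Thus $J\ge c$ and $-o(Y)\le1-J\le CY$.

The multiplier of a coordinate of modulus $y$ is $(1-J)+Jf(y)$, where $f(y)=1-\tanh(\Omega y)/(\Omega y)$. Here $f(0)=0$ and $cy\le f'(y)\le Cy$ on $[0,2]$. So the multiplier of $w_1$ lies between $cY$ and $CY$. Every other multiplier is at least $-o(Y)$, and is smaller than that of $w_1$ by at least $c(1-\rho)Y$. Consequently, the exact map $\mathcal K$ reduces $\rho$ to at most $\rho[1-c(1-\rho)]$. It also leaves $|w_1|\ge cY^{3/2}$, which is much larger than $L^{20}\mathsf e$ by (\ref{small}). This lower bound persists through the following block, with a smaller $c$.

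The $O(L)$ errors of the round add at most $CL(\mathsf eY^{-3/2}+N^{-\delta}\rho)$ to the ratio. From $1/10\le r\le Y(1+P\rho^2)$ and (\ref{small}), we get $\mathsf eY^{-3/2}\le C(\mathsf e+N^{-\delta}\rho)$. The ratio after the round thus satisfies
\[
\rho'\le\rho\,[1-c(1-\rho)]+CL(\mathsf e+N^{-\delta}\rho).
\]
The initial block leaves $1-\rho\ge L^{-4}/2$. So $1-\rho$ grows geometrically until $\rho\le\frac12$, and then $\rho$ decays geometrically to $O(L\mathsf e)$. This takes $O(L)$ rounds. Throughout, $w_1$ remains the largest coordinate and keeps its sign. At the end, $\sum_{\nu\ne1}|w_\nu|=O(PL\mathsf e)=o(1)$, and (\ref{block}) gives $w_1^2\ge1/11$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
A period has four parts.
\begin{enumerate}
\item Starting from silence, $n_0=\lfloor N/2\rfloor$ neurons are free for one step. Their threshold is such that each fires with probability $p=L^{-10}$.
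\item The other neurons carry out the maps of Lemma~\ref{L4}, by means of Lemma~\ref{L3}.
\item All thresholds are set to zero for one step. This is the readout.
\item All neurons are silenced for $\lceil L^2\rceil$ steps.
\end{enumerate}
The last part brings all synapses within $\exp(-cL^2)$ of rest. Each neuron fires $O(1)$ times per period, and silent steps contract the synaptic variables. So each period can be coupled, w.o.p., to one that starts exactly at rest. We may therefore assume that it does.

For the spikes of the first part, put
\[
z^\mu=\frac{\sum_{j\le n_0}\epsilon_j^\mu(s_j-p)}{\sqrt{n_0p(1-p)}},\qquad
A_0=\frac{BU}N\sqrt{n_0p(1-p)}.
\]
We have $L^{30}\mathsf e\le A_0\le N^{-1/2+o(1)}$. Also, w.o.p., $|z^\mu|\le L^{2/3}$ and $w_\mu^{(0)}=A_0(z^\mu+O(L^{-4}))$ for all $\mu$. Call $\mu$ a \textit{winner} if
\[
|z^\mu|\ge L^{-3}+\max_{\nu\ne\mu}|z^\nu|.
\]
In that case Lemma~\ref{L4} applies, with $\mu$ in place of $1$. At the readout, every $\epsilon_i\cdot w$ has modulus at least $\frac14$ and the sign of $\epsilon_i^\mu z^\mu$. Since $\Lambda=L^2$, the state is w.o.p.\ exactly $\xi^\mu$ if $z^\mu>0$, and exactly $1-\xi^\mu$ if $z^\mu<0$. By a union bound, this implication holds simultaneously in all of the first $\lceil PL^3\rceil$ periods.

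(a) Condition on the spikes of the first part, which are independent of the patterns. The $z^\mu$ are then independent and identically distributed, w.o.p.\ with variance $1+o(1)$. Their Berry--Esseen error is $O(L^5/\sqrt N)$. The Gaussian hazard rate at $x\ge0$ is $O(1+x)$. Hence, for $0\le x\le2\sqrt L$,
\[
\Prob\{x\le|z^\mu|\le x+L^{-3}\}\le CL^{-5/2}\,\Prob\{|z^\mu|>x\}+O(L^5/\sqrt N).
\]
Apply this with $x=\max_{\nu\ne\mu}|z^\nu|$ and sum over $\mu$. The events on the right are disjoint, and $\max_\nu|z^\nu|\le2\sqrt L$ with probability $1-o(1)$. So there is a winner with probability $1-o(1)$.

(b) Condition instead on the patterns. W.o.p., $|\sum_{j\le n_0}\epsilon_j^\mu\epsilon_j^\nu|\le L\sqrt N$ for all $\mu\ne\nu$. Let $x=\sqrt{2\log(PL)}\le\sqrt L$. The Berry--Esseen and Bernstein inequalities give
\[
\Prob\{z^\mu\ge x+L^{-3}\}\ge\frac c{PL^{3/2}},\qquad
\Prob\{z^\mu\pm z^\nu\ge2x\}\le2\exp(-x^2)=\frac2{P^2L^2}.
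\]
Subtract the second bound from the first, for both signs and all $\nu\ne\mu$. It follows that $\mu$ is a winner with $z^\mu>0$ with probability at least $c/(2PL^{3/2})$. Given the patterns, the first parts of different periods are independent. So the probability that some $\mu$ is missed in $\lceil PL^3\rceil$ periods is at most $P\exp(-cL^{3/2}/2)=o(1)$.
\end{proof}

The construction uses depression to subtract the linear response. Our last result shows that monotone synapses cannot do this. Unlike the two theorems, it concerns only the mean--field equations, which describe the limit $N\to\infty$ at fixed $P$ under a schedule. Let an input along $w(0)\ne0$ be applied to the silent, rested network. In the units $w=2\beta M$, the equations are
\begin{equation}
w(t)=2\beta\,\E\big[\varepsilon\,\Psi_t(\varepsilon\cdot w(0),\dots,\varepsilon\cdot w(t-1))\big].\label{mf}
\end{equation}
Here $\Psi_t(H_0,\dots,H_{t-1})$ is the mean release at time $t$ of a neuron whose spikes are independent, with probabilities $\frac12[1+\tanh(H_k-2\beta\theta(k))]$. It is averaged over the threshold sequences in the population.

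\begin{proposition}\label{P1}
Let the synapses be monotone, with releases in $[0,1]$, and suppose that $\max_\mu|w_\mu(0)|\le a_0|w(0)|$. Under (\ref{mf}), with any schedule, $\max_\mu|m^\mu(t)|\le2a_0$ for all $t\le(50\beta a_0)^{-1/2}$.
\end{proposition}

\begin{proof}
By monotonicity, $\partial_k\Psi_t$ is a nonnegative combination of products with one factor $1\pm\tanh$ or $\sech^2$ for each variable. Each factor has logarithmic derivative at most $2$ in modulus. Interpolating $\varepsilon_\mu$ from $-1$ to $1$ in (\ref{mf}) therefore gives
\[
w_\mu(t)=\sum_{k<t}K_{tk}\exp(\Delta_{tk}^\mu)\,w_\mu(k),\qquad
|\Delta_{tk}^\mu|\le4\sum_{l<t}|w_\mu(l)|,
\]
where $K_{tk}=2\beta\,\E\,\partial_k\Psi_t\ge0$ does not depend on $\mu$.

We show by induction that $w_\mu(t)=A_t^\mu w_\mu(0)$, where
\[
0\le A_t^\mu\le\exp(32\beta a_0t^2)\,A_t^\nu\le2A_t^\nu\qquad\text{for all }\mu,\nu.
\]
Bessel's inequality gives $|w(l)|\le2\beta$ for $l\ge1$, so the induction hypothesis gives $|w_\mu(l)|\le4\beta a_0$ for $1\le l<t$. If $|w(0)|\le2\beta$, the same holds for $l=0$. Then $|\Delta_{tk}^\mu|\le16\beta a_0t$, and the induction closes. The same representation holds for $m(t)$, with the spike in place of the release. Since $|m(t)|\le1$, the claim follows.

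This argument requires the input to be no stronger than a recurrent field, $|w(0)|\le2\beta$. That condition is part of the hypothesis, and we do not claim the proposition for stronger inputs.
\end{proof}

For a Gaussian starting direction, $a_0$ is of order $\sqrt{(\log P)/P}$. In these equations, monotone synapses therefore need at least of order $\beta^{-1/2}(P/\log P)^{1/4}$ steps to single out a memory.

\section{Conclusion}

A Hebbian network can hold a number of cued memories proportional to $N$, but it can move rapidly to uncued ones only if it stores at most $N^{1/3+o(1)}$ of them. We have proved this for independent unbiased patterns, $P\le N$ and temperatures at least $N^{-o(1)}$. No balance of presynaptic depression and facilitation removes the limit, and neither does any feedback computed from the spikes. Below the limit, one spike train for which depression prevails is enough for a periodically driven network at low temperature to visit every memory. The time per memory is then polylogarithmic, and recall is exact.

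Several questions remain open. Theorem~\ref{T2} does not say how far towards $N^{1/3}$ an undriven network at fixed temperature can go. Proposition~\ref{P1} is proved only for the mean--field equations, with an input satisfying $|w(0)|\le2\beta$. We do not claim that the exponent $1/8$ in the waiting time is optimal. Finally, biased patterns have a quadratic term in their response, and correlated patterns cue one another, so the theorems apply to neither. Structure of this kind in the patterns is one way in which a loaded network might still switch rapidly.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Basu, A., Orientale Caputo, C., Metz, F. L., and Treves, A. (2026). Dynamical mean-field theory of latching Potts networks. arXiv:2611.16999.

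Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \textit{Commun. Math. Phys.}, 325:333--366.

Camilli, F. and M\'ezard, M. (2022). Matrix factorization with neural networks. arXiv:2212.02105.

Celentano, M., Montanari, A., and Wu, Y. (2020). The estimation error of general first order methods. \textit{Proc. COLT}.

Chatterjee, S. (2007). Stein's method for concentration inequalities. \textit{Probab. Theory Relat. Fields}, 138:305--321.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. \textit{Proc. Natl. Acad. Sci. USA}, 79:2554--2558.

Hyv\"arinen, A. and Oja, E. (1997). A fast fixed-point algorithm for independent component analysis. \textit{Neural Comp.}, 9:1483--1492.

Mejias, J. F. and Torres, J. J. (2009). Maximum memory capacity on neural networks with short-term synaptic depression and facilitation. \textit{Neural Comp.}, 21:851--871.

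Otsubo, Y., Nagata, K., Oizumi, M., and Okada, M. (2010). Instabilities in associative memory model with synaptic depression and switching phenomena among attractors. arXiv:1005.3916.

Pantic, L., Torres, J. J., Kappen, H. J., and Gielen, S. C. A. M. (2002). Associative memory with dynamic synapses. \textit{Neural Comp.}, 14:2903--2923.

Ricci, F., Bardone, L., and Goldt, S. (2025). Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions. arXiv:2503.23896.

Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \textit{Proc. STOC}.

Torres, J. J., Cortes, J. M., Marro, J., and Kappen, H. J. (2007). Competition between synaptic depression and facilitation in attractor neural networks. \textit{Neural Comp.}, 19:2739--2755. arXiv:q-bio/0604019.

Tsodyks, M., Pawelzik, K., and Markram, H. (1998). Neural networks with dynamic synapses. \textit{Neural Comp.}, 10:821--835.

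Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.

Wu, Y. and Zhou, K. (2022). Lower bounds for the convergence of tensor power iteration on random overcomplete models. arXiv:2211.03827.

\endgroup
\end{document}
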